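# Resilient Distributed Learning with Square-Root Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ players share a labelled sample over a domain of size $n$. They wish to agree on a classifier that errs no more often than the best hypothesis in a class of VC dimension $d$. Filmus, Mehalel and Moran achieved this with communication linear in OPT, the number of errors of that hypothesis. We show that only contradicting examples force a linear cost. Our randomized protocol uses $\tilde O\bigl(k(B+\sqrt{d\cdot\mathrm{OPT}}+d)\bigr)$ bits, where $B\le \mathrm{OPT}$ is the number of errors that no classifier can avoid. In particular, $B=0$ whenever the sample points are distinct. We also prove a lower bound that matches in all four parameters, up to a logarithmic factor. Under the original promise $\mathrm{OPT}\le T$ alone, the two bounds meet at $\Theta(kT\log n)$ for a wide range of parameters.

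## 1 Introduction

When training data is held by several parties, a learning algorithm has to be judged also by the number of bits that it moves between them. For noiseless data, distributed boosting learns every VC class with polylogarithmic communication (Balcan et al., 2012; Daumé et al., 2012). This paper asks how much more has to be paid for noise.

Consider $k$ players and a center, a domain of size $n$, a class $\mathcal H$ of VC dimension $d$, and a sample of $m$ examples split among the players. Let OPT be the least number of errors that a hypothesis in $\mathcal H$ makes on the sample. Filmus, Mehalel and Moran (2022) showed that
$$O\bigl(\mathrm{OPT}\cdot k\log m\,(d\log n+\log m)\bigr)\tag{1}$$
bits suffice to agree on a classifier with at most OPT errors. They also showed that $\Omega(\mathrm{OPT})$ bits are sometimes necessary.

Their hard samples contain many points that appear with both labels. However, a sample can be far from $\mathcal H$ without containing any such point. Contradictions are absent whenever the points are distinct, however noisy the labels are. They are also absent when the labels come from an arbitrary function outside $\mathcal H$. We therefore distinguish OPT from the empirical Bayes error, BAYES, which is the least number of errors of an unrestricted classifier.

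**Main result.** Theorems 2.2 and 2.3 show that the worst-case communication complexity is
$$k\Bigl(\mathrm{BAYES}+\sqrt{d\cdot \mathrm{OPT}}+d\Bigr),$$
up to logarithmic factors. For samples without contradictions, the product $d\cdot\mathrm{OPT}$ in (1) is thus replaced by its square root. Under a promise on OPT alone, we raise the lower bound by a factor of $k\log n$, which makes it tight up to a constant when $\mathrm{OPT}\ge d\log n$.

The protocol exploits the obstacle to identifying the best hypothesis. A small subsample fails to identify it when two hypotheses have similar error but disagree on many examples. In that case we hash the domain into buckets, and spend one bit per bucket on choosing how to combine the two hypotheses. Both the sampling error and the gain from this combination grow like the square root of the disagreement. With about $\sqrt{d\cdot\mathrm{OPT}}$ examples and as many buckets, the gain pays for the error. To make the cost depend on OPT rather than on $m$, we first confine the problem to a region containing $O(\mathrm{OPT})$ examples.

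**Empirical loss.** Like (1), our results concern errors on the input sample. The gain from hashing is specific to that sample, and we claim no new rates for the population loss.

**Paper organization.** Section 2 gives the model, the results and related work, and Section 3 collects standard tools. The protocol is in Section 4 and the lower bound is in Section 5. Section 6 lists open questions.

## 2 Model and results

### 2.1 Model

There are $k\ge2$ players, each with a private channel to a center. All parties know a class $\mathcal H$ of VC dimension $d\ge1$ and a finite domain $U$ of size $n\ge2$. A sample $S$ of $m$ examples from $U\times\{\pm1\}$ is split adversarially among the players, and the center has no input. Examples are counted with multiplicity.

Let $E(f)$ be the number of examples in $S$ that $f$ misclassifies, and let $n_\pm(x)$ be the number of occurrences of $(x,\pm1)$. Define
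$$\mathrm{OPT}=\min_{h\in\mathcal H}E(h),\qquad \mathrm{BAYES}=\min_{f\colon U\to\{\pm1\}}E(f)=\sum_{x\in U}\min\{n_+(x),n_-(x)\}.$$

**Definition 2.1.** A protocol *learns $\mathcal H$ on $U$ under the promise $(T,B)$* if the following holds for every distributed sample with $\mathrm{OPT}\le T$ and $\mathrm{BAYES}\le B$. With probability at least $2/3$, the players and the center all output the same $f\colon U\to\{\pm1\}$, and $E(f)\le\mathrm{OPT}$. The *cost* of the protocol on samples of size at most $m$ is the largest total number of bits that it can send on such a sample.

Two remarks clarify the definition.

1. **The original problem.** Since $\mathrm{BAYES}\le\mathrm{OPT}$, the promise $(T,T)$ is the one studied by Filmus et al. Their definition also allows randomized and improper protocols.
2. **Communication.** We use the standard coordinator model (Braverman et al., 2013). The center decides which channel is active, and the transcript of a channel determines who speaks next on it. A player's messages and output depend only on her input, the coins, and the transcript of her own channel.

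### 2.2 Results

**Theorem 2.2 (Positive Result).** *For every $\mathcal H$ and $U$ there is a private-coin protocol with the following guarantee. On every sample, with probability at least $0.9$, the parties agree on a classifier $f$ with $E(f)\le\mathrm{OPT}$ after sending*
$$O\Bigl(k\bigl(\mathrm{BAYES}+\sqrt{\mathrm{OPT}\cdot d\log n}+d\log n\bigr)\log(nm)\Bigr)$$
*bits. The protocol needs no bound on* OPT *or* BAYES.

Unlike the protocol behind (1), ours is randomized, and we do not bound its running time. On samples without contradictions it guarantees at most OPT errors rather than zero. This is unavoidable, since a consistent classifier may have to encode an arbitrary set of OPT points.

For the lower bound, call the sets $\{j\}\times\mathbb N$ *blocks*. Let $\mathcal H_d$ consist of the functions on $\mathbb N\times\mathbb N$ whose positive set is a union of at most $d$ blocks. Its VC dimension is $d$.

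**Theorem 2.3 (Negative Result).** *There is an absolute constant $c_0$ such that the following holds for all integers $k\ge2$, $d\ge1$, $0\le B\le T$ and $n\ge c_0k(T+d)$. On some domain of size $n$, every protocol that learns $\mathcal H_d$ under the promise $(T,B)$ has cost*
$$\Omega\Bigl(k\bigl(B+\sqrt{dT}+d\bigr)\log\frac{n}{k(T+d)}\Bigr)$$
*on samples of size at most $n$, even if it uses public coins.*

Under a promise, the center can stop the protocol of Theorem 2.2 when it exceeds the corresponding budget. The two theorems therefore give the following.

**Corollary 2.4.** *Let $n$ be large, $k(T+d)\le n^{0.99}$, and $n\le m\le n^{O(1)}$. Consider the optimal cost under the promise $(T,B)$, for the worst class of VC dimension $d$ and the worst domain of size $n$.*

1. *The cost is $\tilde\Theta\bigl(k(B+\sqrt{dT}+d)\bigr)$. The upper and lower bounds differ by a factor of $O(\log n)$, and by $O(\sqrt{\log n})$ when $T\ge d\log n$.*
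2. *If $B=T\ge d\log n$, the cost is $\Theta(kT\log n)$.*

For $d=1$ and $B=T$, our hard domain has one point per block. Hence the bound $\Omega(kT\log n)$ already holds for singletons, the class for which Filmus et al. proved $\Omega(T)$.

### 2.3 Related Work

The closest work is Filmus et al. (2022). Besides (1), they describe a reduction, which they credit to a reviewer: compute a constant-factor approximation as in Balcan et al. (2012) or Chen et al. (2016), then publish and correct all of its errors. This decouples OPT from $d$, but its cost is still linear in OPT, even without contradictions. Our last stage is a truncated form of that correction. Kane et al. (2019) study agnostic learning with additive error. They introduced the reduction from set disjointness that underlies both the lower bound of Filmus et al. and ours.

Our protocol borrows several tools. It starts with Weighted Majority (Littlestone and Warmuth, 1994), run on random counterexamples. The localization stage uses a weight-conserving update in the style of specialists (Freund et al., 1997). The use of an empirical minimizer together with an almost-minimizer follows Bousquet and Zhivotovskiy (2021), who build on Audibert's star algorithm. They obtain fast statistical rates when the learner may abstain, at a price below $1/2$, where the two hypotheses disagree. We obtain a similar advantage without abstention, using the hash functions of CountSketch (Charikar et al., 2002).

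Braverman et al. (2013) proved a tight bound for set disjointness in the coordinator model, and Chattopadhyay and Mukhopadhyay (2015) extended it to all $k$. To obtain the logarithmic factor we need a multiparty version of lopsided disjointness, whose two-party case is treated by Pătraşcu (2011). We prove this version directly. The proof uses the cut-and-paste method of Bar-Yossef et al. (2004), and an information trade-off in the spirit of Jain et al. (2009).

## 3 Preliminaries

Logarithms are binary unless written $\ln$. We do not optimize constants.

**Steps.** A *step* is an exchange of $O(\log(nm))$ bits on each channel. In one step, all parties can learn the sum over $S$ of a commonly known $\{-1,0,1\}$-valued function of an example. In one step they can also publish a uniformly random example among those with a commonly known property. To do so, the players report their counts, the center picks a player with probability proportional to her count, and she picks the example.

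**Counting hypotheses.** We identify $\mathcal H$ with its restriction to $U$. By the Sauer–Shelah lemma, $|\mathcal H|\le(n+1)^d$. Set
$$D=\lceil(d+1)\ln(n+1)\rceil+5.$$
Then $D\ge8$ and $(n+1)|\mathcal H|\le e^{D-5}$.

**Probability.** By Bernstein's inequality, the average of $N$ independent copies of a variable $X\in[-1,1]$ is within $\sqrt{2u\,\mathbb EX^2/N}+2u/N$ of $\mathbb EX$, except with probability $2e^{-u}$. By the Paley–Zygmund inequality, a nonnegative variable $X$ is at least $\frac12\mathbb EX$ with probability at least $(\mathbb EX)^2/(4\mathbb EX^2)$. If $K$ is a power of two, a 4-wise independent uniform hash function $U\to[K]$ can be specified with $O(\log(nK))$ bits.

**Information.** We write TV for total variation distance, and $\operatorname{hel}(P,Q)=\bigl(1-\sum_\omega\sqrt{P(\omega)Q(\omega)}\bigr)^{1/2}$ for the Hellinger metric. They satisfy $\operatorname{hel}^2\le\mathrm{TV}\le\sqrt2\operatorname{hel}$. For every event $G$, the data processing inequality gives
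$$\mathrm{KL}(P\|Q)\ge P(G)\log\frac1{Q(G)}-1.\tag{2}$$
A random binary string $\Pi$ has entropy $H(\Pi)\le2\,\mathbb E|\Pi|+1$.

## 4 A square-root protocol

We prove Theorem 2.2 using the protocol MixAndRepair of Figure 2, which calls the protocol Localize of Figure 1. All weights are functions of published data, so they are never transmitted. Ties are broken by a fixed rule.

> **Figure 1. Localize: confining the problem to a small region**
>
> **Input:** A common classifier $g$ with $M=E(g)\ge1$, and $N=\lceil50\sqrt{DM}\rceil$. Let $P$ be the examples that $g$ misclassifies, and let $R$ be the remaining examples.
>
> 1. Set $w_h=1/|\mathcal H|$ for each $h\in\mathcal H$. Set one additional weight $w_0=1$.
> 2. For $t=1,\dots,N$:
>    - For $x\in U$, let $\rho_t(x)=\sum_{h:\,h(x)\ne g(x)}w_h$ and $q_t(x)=\rho_t(x)/(\rho_t(x)+w_0)$.
>    - Let $R_t=\{(x,y)\in R:q_t(x)\ge1/2\}$. Compute $Z_t=12M+|R_t|$.
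>    - Publish a random example $(x,y)$, where each example of $P$ has probability $12/Z_t$ and each example of $R_t$ has probability $1/Z_t$. Let $\sigma=1$ if it is in $P$, and $\sigma=-1$ otherwise.
>    - Multiply $w_h$ by $1+\sigma(1-q_t(x))/2$ for every $h$ with $h(x)\ne g(x)$. Multiply $w_0$ by $1-\sigma q_t(x)/2$.
> 3. Let $\tau=\sum_t1/Z_t$ and $a(x)=\frac1\tau\sum_t(1-q_t(x))/Z_t$.
> 4. For $h\in\mathcal H$ and $\theta\in(0,1/4]$, let $h_\theta(x)=h(x)$ if $a(x)<\theta$, and $h_\theta(x)=g(x)$ otherwise.
>
> **Output:** The region $W=\{x:a(x)<1/4\}$ and the class $\mathcal G$ of all functions $h_\theta$.

All members of $\mathcal G$ agree outside $W$. There are at most $n+1$ sets of the form $\{x:a(x)<\theta\}$, so $|\mathcal G|\le e^{D-5}$. For $f,f'\in\mathcal G$, let $\Delta(f,f')=E(f)-E(f')$, and let $\delta(f,f')$ be the number of examples on which $f$ and $f'$ disagree.

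> **Figure 2. MixAndRepair: the learning protocol**
>
> 1. **Approximate.** Give every $h\in\mathcal H$ weight 1, and repeat the following $6D$ times. Compute the error of the weighted majority vote, and output that vote if its error is zero. Otherwise publish a uniformly random example on which it errs, and halve the weights of the hypotheses that err on this example. Let $g$ be the best of the $6D$ votes.
> 2. **Localize.** Run Localize on $g$. This defines $M,N,W$ and $\mathcal G$.
> 3. **Select.** Compute the number $m_W$ of examples in $W$, and publish $N$ independent uniform draws from them. Let $\hat\Delta,\hat\delta$ be the values of $\Delta,\delta$ on these draws, multiplied by $m_W/N$. If $m_W=0$, draw nothing and set both to zero. Let $f_1\in\mathcal G$ minimize the error on the draws, and put
> $$\varepsilon(f)=\sqrt{N\bigl(\hat\delta(f,f_1)+N\bigr)}.$$
> Let $f_2\in\mathcal G$ maximize $\varepsilon(f)$ subject to $\hat\Delta(f,f_1)\le3\varepsilon(f)$. Compute $\Lambda=E(f_1)-3\varepsilon(f_2)-N$.
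> 4. **Mix.** Let $K$ be the least power of two with $K\ge2^{15}N$. Let $v(x)$ be the number of errors of $f_1$ at $x$ minus the number of errors of $f_2$ at $x$. The center publishes independent hash functions $\beta\colon U\to[K]$ and $\xi\colon U\to\{\pm1\}$, each 4-wise independent. Compute $V_j=\sum_{x:\,\beta(x)=j}\xi(x)v(x)$ for all $j\in[K]$. Define $f(x)=f_2(x)$ if $\xi(x)=\operatorname{sign}(V_{\beta(x)})$, and $f(x)=f_1(x)$ otherwise, where $\operatorname{sign}(0)=1$. Make 120 independent trials and keep the best $f$.
> 5. **Repair.** Initially no point is marked. While $E(f)>\Lambda$ and $f$ errs at an unmarked point, publish such a point $x$, compute $n_\pm(x)$, set $f(x)$ to a majority label, and mark $x$. Output $f$.

We analyze the stages in order, and then count the communication. Fix $h^*\in\mathcal H$ with $E(h^*)=\mathrm{OPT}$.

**Lemma 4.1.** *With probability at least $0.99$, some vote in Stage 1 has at most $10\,\mathrm{OPT}$ errors.*

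*Proof.* Let $X$ be the total weight divided by the weight of $h^*$. Initially $X=|\mathcal H|$, and always $X\ge1$. Each update multiplies the total weight by at most $3/4$. If the current vote has more than $10\,\mathrm{OPT}$ errors, the weight of $h^*$ is halved with probability at most $1/10$. In that case $X$ is multiplied by at most $\frac34\cdot\frac{11}{10}=0.825$ in conditional expectation. Hence the probability that all $6D$ votes have more than $10\,\mathrm{OPT}$ errors is at most $|\mathcal H|\,0.825^{6D}\le|\mathcal H|e^{-D}<0.01$. ∎

The next lemma says that $W$ contains few examples, and that following $g$ outside a suitable part of $W$ loses little.

**Lemma 4.2.** *With probability at least $0.98$, both $m_W\le240M$ and $\min_{f\in\mathcal G}E(f)\le\mathrm{OPT}+N$.*

*Proof.* Since $\rho_t(x)(1-q_t(x))=w_0q_t(x)$, each update preserves the sum $w_0+\sum_hw_h=2$. All weights stay positive, so each is at most 2.

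*A lower bound on $\tau$.* Let $N_P$ be the number of draws from $P$. Such a draw multiplies $w_0$ by at least $1/2$, and any other draw multiplies it by at least $5/4$. If $N_P<N/5$, the final value of $w_0$ would exceed $\bigl((5/4)^4/2\bigr)^{N/5}$, which is more than 2 because $N\ge141$. Thus $N_P\ge N/5$.

Given the past, draw $t$ is from $P$ with probability $12M/Z_t$. Using $1+p\le e^p$, we get $\mathbb E\bigl[2^{N_P}e^{-12M\tau}\bigr]\le1$. By Markov's inequality, with probability at least $0.99$ we have $12M\tau\ge(N/5)\ln2-\ln100\ge N/10$. That is,
$$1/\tau\le120M/N.\tag{3}$$

*The size of the region.* Give round $t$ probability $1/(\tau Z_t)$. For $x\in W$ the mean of $1-q_t(x)$ is below $1/4$, so $q_t(x)\ge1/2$ with probability at least $1/2$. Therefore
$$m_W\le M+\frac2\tau\sum_t\frac{|R_t|}{Z_t}=M+\frac{2N}\tau-24M,$$
which is at most $240M$ under (3).

*The loss.* Let $P^*$ and $R^*$ be the examples of $P$ and $R$ on which $h^*$ and $g$ disagree. Put
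$$\Gamma_t=4\sum_{(x,y)\in P^*}(1-q_t(x))-\sum_{(x,y)\in R^*}(1-q_t(x)).$$
For $u\in[0,1]$ we have $(1+u/2)^{-1}\le1-u/3$ and $(1-u/2)^{-1}\le1+u$. Since $R_t\subseteq R$, round $t$ multiplies $1/w_{h^*}$ by at most $1-\Gamma_t/Z_t\le e^{-\Gamma_t/Z_t}$ in conditional expectation.

The quantity $1/w_{h^*}$ starts at $|\mathcal H|$ and is always at least $1/2$. Hence $\mathbb E\exp\bigl(\sum_t\Gamma_t/Z_t\bigr)\le2|\mathcal H|$. With probability at least $0.99$ we therefore have $\sum_t\Gamma_t/Z_t\le\ln(200|\mathcal H|)\le D$. Dividing by $\tau$ and using (3),
$$4\sum_{(x,y)\in P^*}a(x)-\sum_{(x,y)\in R^*}a(x)\le\frac{120DM}N\le N.\tag{4}$$

Now choose $\theta$ uniformly in $(0,1/4]$. Replacing $h^*$ by $g$ adds an error on each example of $P^*$ and removes one on each example of $R^*$. The function $h^*_\theta$ makes this replacement at $x$ with probability $\min\{1,4a(x)\}$, which lies in $[a(x),4a(x)]$. By (4), $\mathbb E_\theta E(h^*_\theta)\le\mathrm{OPT}+N$. ∎

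Stage 3 produces a lower bound on OPT. It also produces two classifiers whose excess over that bound is controlled by their disagreement.

**Lemma 4.3.** *Suppose that the conclusion of Lemma 4.2 holds. With probability at least $0.99$ over Stage 3, we have $\Lambda\le\mathrm{OPT}$ and*
$$\frac{E(f_1)+E(f_2)}2\le\Lambda+12\sqrt{N\bigl(\delta(f_1,f_2)+N\bigr)}.$$

*Proof.* We have $4Dm_W/N\le960DM/N\le N$. Apply Bernstein's inequality with $u=2D$ to both estimates, for every pair in $\mathcal G$. Except with probability $4|\mathcal G|^2e^{-2D}<0.01$, every pair satisfies
$$|\hat\Delta-\Delta|\le\sqrt{N\delta}+N,\qquad|\hat\delta-\delta|\le\sqrt{N\delta}+N.$$
These bounds are trivial if $m_W=0$. Since $\sqrt{N\delta}\le(N+\delta)/2$, they give $\delta\le2\hat\delta+3N$ and $\hat\delta\le\frac32(\delta+N)$. In particular,
$$|\hat\Delta(f,f_1)-\Delta(f,f_1)|\le3\varepsilon(f)\qquad\text{for all }f\in\mathcal G.$$

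Let $f^*$ minimize $E$ over $\mathcal G$. Since $\Delta(f^*,f_1)\le0$, it satisfies the constraint in the definition of $f_2$. Hence $\varepsilon(f^*)\le\varepsilon(f_2)$. Since $\hat\Delta(f^*,f_1)\ge0$, we get $E(f_1)\le E(f^*)+3\varepsilon(f_2)$. Thus $\Lambda\le E(f^*)-N\le\mathrm{OPT}$.

The constraint on $f_2$ gives $E(f_2)\le E(f_1)+6\varepsilon(f_2)$. So the average of the two errors exceeds $\Lambda$ by at most $6\varepsilon(f_2)+N\le7\varepsilon(f_2)$. Finally, $\varepsilon(f_2)^2\le\frac52N(\delta(f_1,f_2)+N)$, and $7\sqrt{5/2}<12$. ∎

Mixing gains an amount of the same form. The proof relies on the integrality of $v$.

**Lemma 4.4.** *Let $\lambda=\sum_x|v(x)|$. With probability at least $0.99$, the classifier chosen in Stage 4 satisfies*
$$E(f)\le\frac{E(f_1)+E(f_2)}2-\frac1{14}\min\{\lambda,\sqrt{K\lambda}\}.$$

*Proof.* In each trial, $E(f)=\frac12\bigl(E(f_1)+E(f_2)\bigr)-\frac12X$, where $X=\sum_j|V_j|$. We may therefore assume that $\lambda>0$.

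Let $A_j$ be the Euclidean norm of $v$ on bucket $j$, and let $A=\sum_jA_j$. For $x$ in the support of $v$, let $\ell(x)$ be the number of support points in the bucket of $x$. Put $\bar\ell=\sum_x|v(x)|\ell(x)/\lambda$. The Cauchy–Schwarz and Jensen inequalities give
$$A\ge\sum_{x:\,v(x)\ne0}\frac{|v(x)|}{\sqrt{\ell(x)}}\ge\frac\lambda{\sqrt{\bar\ell}}.$$
As $v$ is integral, its support has at most $\lambda$ points. Pairwise independence gives $\mathbb E\bar\ell\le1+\lambda/K$. So with probability at least $1/2$ we have $\bar\ell\le4\max\{1,\lambda/K\}$, and then $A\ge\frac12\min\{\lambda,\sqrt{K\lambda}\}$.

Fix such a $\beta$. By 4-wise independence of $\xi$, we have $\mathbb EV_j^2=A_j^2$ and $\mathbb EV_j^4\le3A_j^4$. Hölder's inequality gives $\mathbb E|V_j|\ge A_j/\sqrt3$, so $\mathbb EX\ge A/\sqrt3$. The triangle inequality in $L_2$ gives $\mathbb EX^2\le A^2$. By the Paley–Zygmund inequality, $X\ge A/(2\sqrt3)$ with probability at least $1/12$.

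Since $8\sqrt3<14$, each trial meets the claimed bound with probability at least $1/24$. All 120 trials fail with probability at most $e^{-5}<0.01$. ∎

*Proof of Theorem 2.2.* If Stage 1 produces an output, it has no errors and took $O(D)$ steps. Outside an event of probability $0.05$, either this happens or the conclusions of all four lemmas hold. Assume the latter.

**Correctness.** Stage 5 can stop in two ways. In the first, $E(f)\le\Lambda\le\mathrm{OPT}$. In the second, $f$ errs only at marked points, where it predicts a majority label. Then $E(f)=\mathrm{BAYES}\le\mathrm{OPT}$.

**Communication.** Stages 1–4 take $O(D+N+K)=O(D+N)$ steps. It remains to bound the number of repairs.

At a point where $f_1$ and $f_2$ disagree, $|v(x)|=|n_+(x)-n_-(x)|$. Hence $\delta(f_1,f_2)\le\lambda+2\,\mathrm{BAYES}$. By Lemmas 4.3 and 4.4, at the start of Stage 5,
$$E(f)-\Lambda\le12(N+\mathrm{BAYES})+\Bigl[12\sqrt{N\lambda}-\tfrac1{14}\min\{\lambda,\sqrt{K\lambda}\}\Bigr].$$
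If $\lambda\ge K$, the bracket is nonpositive, because $K\ge2^{15}N>168^2N$. Otherwise it is at most $12\sqrt{NK}=O(N)$. In both cases $E(f)-\Lambda\le O(N+\mathrm{BAYES})$.

No repair increases the error. At most BAYES points carry both labels, and a repair at any other point decreases the error by at least one. So there are $O(N+\mathrm{BAYES})$ repairs, each taking $O(1)$ steps.

Finally, $M\le10\,\mathrm{OPT}$ gives $N=O(\sqrt{D\cdot\mathrm{OPT}})$. The protocol thus takes $O(\mathrm{BAYES}+\sqrt{D\cdot\mathrm{OPT}}+D)$ steps of $O(k\log(nm))$ bits each, and $D=O(d\log n)$. ∎

## 5 A matching negative result

We first prove a lower bound for an auxiliary communication problem, and then reduce that problem to learning. All coins in this section are public.

In the *covering problem* there are $\kappa\ge1$ players. The center holds $x\in[s]^r$. Player $i$ holds $Y_i=(Y_i^1,\dots,Y_i^r)$, where each $Y_i^j\in\{0,1\}^s$. She *covers* coordinate $j$ if $Y_i^j(x_j)=1$. The center is looking for a coordinate that nobody covers.

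For a matrix $b\in\{0,1\}^{\kappa\times r}$, define an input distribution $\mu_b$ as follows. The vector $x$ is uniform. Given $x$, the strings $Y_i^j$ are independent and uniform subject to $Y_i^j(x_j)=b_{ij}$.

Fix a protocol. Let $\Pi_i$ be the transcript of channel $i$. Let $Q_b$ be the law under $\mu_b$ of the center's view, which consists of the coins, $x$, and all transcripts. Write $b^{ij}$ for $b$ with entry $(i,j)$ flipped.

The first lemma says that a short conversation with player $i$ rarely detects such a flip.

**Lemma 5.1.** *Let $\eta=10^{-5}$, and let $s$ exceed a sufficiently large absolute constant. For every $b$ and $i$,*
$$\frac1r\sum_{j=1}^r\mathrm{TV}(Q_b,Q_{b^{ij}})\le9\eta+\frac{6\,\mathbb E_{\mu_b}|\Pi_i|}{r\log s}.$$

*Proof.* Both sides are averages over the coins, so we fix the coins. Write $Y=Y_i$ and $\Pi=\Pi_i$. Let $O$ denote all the other inputs, including $x$. Probabilities and entropies refer to $\mu_b$. Fix $j$, and put $c=b_{ij}$ and $\omega=(x_{<j},Y^{>j},\Pi)$.

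*The effect of a flip.* Each event $\Pi=\pi$ is a rectangle $\{O\in\mathcal A_\pi\}\cap\{Y\in\mathcal B_\pi\}$. For $y\in\{0,1\}^s$, let $\phi_\omega(y)$ be the probability that $(Y^{<j},y,Y^{>j})\in\mathcal B_\pi$ when $Y^{<j}$ is drawn given only $x_{<j}$. Let $q_\omega$ be the distribution on $\{0,1\}^s$ proportional to $\phi_\omega$.

The probability of a value of $(O,Y^{>j},\Pi)$ is a factor that does not depend on $b_{ij}$, multiplied by $\sum_{y:\,y(x_j)=c}\phi_\omega(y)$. Flipping $b_{ij}$ therefore multiplies this probability by
$$\frac{q_\omega(y(x_j)\ne c)}{q_\omega(y(x_j)=c)}.$$
Call $u\in[s]$ *biased* for $\omega$ if $q_\omega(y(u)=c)>1/2+2\eta$. If $x_j$ is not biased, the ratio is at least $1-8\eta$. The center's view is a function of $(O,\Pi)$, so
$$\mathrm{TV}(Q_b,Q_{b^{ij}})\le8\eta+\Pr[x_j\text{ is biased for }\omega].\tag{5}$$

*Few biased positions have small divergence.* Given $\omega$ and $x_j=u$, the law of $Y^j$ is $q_\omega(\cdot\mid y(u)=c)$. Let $K_\omega(u)$ be its KL divergence from the uniform distribution on $\{y:y(u)=c\}$. Let $X_\omega$ be the set of biased $u$ with $K_\omega(u)\le s^{1/4}$. We claim that $|X_\omega|\le\sqrt s$.

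Suppose that $X_\omega$ is nonempty. Let $G$ be the set of strings that equal $c$ on at least a $1/2+\eta$ fraction of $X_\omega$. Under $q_\omega$ the mean of this fraction exceeds $1/2+2\eta$, so $q_\omega(G)\ge\eta$. By averaging, some $u\in X_\omega$ has $q_\omega(G\cap\{y(u)=c\})\ge\eta/2$, and hence $q_\omega(G\mid y(u)=c)\ge\eta/2$.

By Hoeffding's inequality, the uniform distribution on $\{y:y(u)=c\}$ gives $G$ probability at most $2^{1-2\eta^2|X_\omega|}$. Now (2) yields
$$s^{1/4}\ge K_\omega(u)\ge\eta^3|X_\omega|-2,$$
which proves the claim for large $s$.

*Summing over coordinates.* Define
$$I_j=\mathbb EK_\omega(x_j)=s-1-H(Y^j\mid\omega,x_j),\qquad J_j=\log s-H(x_j\mid\omega).$$
The claim gives $H(x_j\mid\omega)\le1+\log s-\frac12\Pr[x_j\in X_\omega]\log s$. Together with Markov's inequality, this gives
$$\Pr[x_j\text{ is biased for }\omega]\le\frac{I_j}{s^{1/4}}+\frac{2(J_j+1)}{\log s}.\tag{6}$$
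Conditioning reduces entropy, so by the chain rule
$$\sum_jI_j\le\sum_j\bigl(s-1-H(Y^j\mid x,Y^{>j},\Pi)\bigr)=I(Y;\Pi\mid x)\le H(\Pi),$$
$$\sum_jJ_j\le\sum_j\bigl(\log s-H(x_j\mid x_{<j},Y,\Pi)\bigr)=I(x;Y,\Pi)\le r+H(\Pi).$$
The last inequality uses $I(x;Y)\le rs-r(s-1)=r$.

For large $s$ we have $s^{1/4}\ge\log s$. Also $H(\Pi)\le2\mathbb E|\Pi|+1$. Averaging (5) and (6) over $j$ therefore gives the bound
$$8\eta+\frac7{\log s}+\frac{6\,\mathbb E|\Pi|}{r\log s}.$$
For large $s$ the middle term is at most $\eta$. ∎

Call $b$ *simple* if every column contains exactly one 1. Let $b^{(j)}$ denote $b$ with column $j$ set to zero.

**Lemma 5.2.** *Let $s$ be as in Lemma 5.1. Suppose that in a protocol of cost $C$, the center always outputs numbers $z_1,\dots,z_r\in[0,1]$ with sum at most $r/100$. Suppose also that $\mathbb Ez_j\ge1/10$ under $\mu_{b^{(j)}}$, for every simple $b$ and every $j$. Then $C=\Omega(\kappa r\log s)$.*

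*Proof.* Choose a simple $b$, a coordinate $j$ and a player $i$ uniformly and independently. Put $\zeta=\mathbb E\operatorname{hel}(Q_b,Q_{b^{ij}})$. By Lemma 5.1,
$$\zeta^2\le9\eta+\frac{6C}{\kappa r\log s}.\tag{7}$$

Let $i'$ be the row of the 1 in column $j$ of $b$. Let $b'$ be obtained from $b$ by moving this 1 to row $i$. We claim that
$$\operatorname{hel}(Q_{b^{(j)}},Q_b)\le2\operatorname{hel}(Q_b,Q_{b^{ij}})+\operatorname{hel}(Q_{b'},Q_{(b')^{i'j}}).\tag{8}$$
If $i=i'$, then $b^{ij}=b^{(j)}$ and the claim is immediate.

Suppose that $i\ne i'$. Given $x$ and the coins, the players' inputs are independent, and the inputs that produce given transcripts form a product set. Hence $Q_{b^{(j)}}Q_{b^{ij}}=Q_bQ_{b'}$ pointwise, and so $\operatorname{hel}(Q_{b^{(j)}},Q_{b^{ij}})=\operatorname{hel}(Q_b,Q_{b'})$. Since $b^{ij}=(b')^{i'j}$, two applications of the triangle inequality give (8).

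The triples $(b,i,j)$ and $(b',i',j)$ have the same law. Thus (8) implies $\mathbb E\,\mathrm{TV}(Q_{b^{(j)}},Q_b)\le3\sqrt2\,\zeta$. On the other hand, $z_j$ has mean at least $1/10$ under $Q_{b^{(j)}}$. Under $Q_b$ its mean, averaged over $j$, is at most $1/100$. So $3\sqrt2\,\zeta\ge0.09$, and $\zeta^2>40\eta$. The lemma follows from (7). ∎

We now turn a learner into a protocol for the covering problem. When the sample has no contradictions, the learner could try to separate the positive examples from the negative ones inside a block. We hide the positive examples at random, so that this is expensive too.

*Proof of Theorem 2.3.* Put $\kappa=k-1$, number the players $0,\dots,\kappa$, and set
$$s=\Bigl\lfloor\Bigl(\frac n{2k(T+d)}\Bigr)^{1/3}\Bigr\rfloor.$$
By the choice of $c_0$, we may assume that $s$ exceeds any required constant. We prove three lower bounds on the cost $C$ of a learner, each on its own domain:

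- $\Omega(\kappa d\log s)$ in all cases;
- $\Omega(\kappa B\log s)$ if $B\ge401d$;
- $\Omega(\kappa\sqrt{dT}\log s)$ if $T\ge401d$.

The largest applicable bound implies the theorem. Each domain is padded to size $n$ with unused points in new blocks.

**The term $d$.** Take $d$ groups of $s$ points, all in different blocks. Player 0 receives all these points. One uniformly random point of each group is labelled $+1$, and the rest are labelled $-1$. The other players receive nothing. Here $\mathrm{OPT}=0$, so each of them must output the labelling.

For fixed coins, a player without input has fewer than $2s^{d/2}$ possible outputs after at most $\frac d2\log s$ bits. The labelling is one of these with probability at most $2s^{-d/2}\le1/6$. So each of the $\kappa$ channels carries more than $\frac d2\log s$ bits with probability at least $1/2$. This gives $C\ge\frac14\kappa d\log s$.

**The reduction.** The other two bounds share a reduction, with integer parameters $r\ge400d$ and $w\ge1$. Take a covering instance with $r$ coordinates. Using public coins, append $d$ independent coordinates, each distributed as a coordinate whose column in $b$ is zero. Then permute the $r+d$ coordinates uniformly at random.

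Associate a block with each pair $(j,u)\in[r+d]\times[s]$. From the permuted instance and fresh public coins we build a sample of the following form, with details given below.

- Player 0 holds $w$ positive examples in each block $(j,x_j)$.
- Player $i\ge1$ holds negative examples in exactly those blocks $(j,u)$ with $Y_i^j(u)=1$.

The constant hypothesis $-1$ shows that $\mathrm{OPT}\le(r+d)w$.

The parties run the learner, with the center also simulating player 0. Let $F$ be the positive set of the center's output, and let $p_j$ be the number of positive examples of coordinate $j$ in $F$. If the sum of $p_j$ over all $r+d$ coordinates is at most $4dw$, the center outputs $z_j=p_j/w$ for each original coordinate $j$. Otherwise it outputs zeros. In both cases $\sum_jz_j\le4d\le r/100$.

Suppose that the input is drawn from $\mu_{b^{(j)}}$ with $b$ simple, so that $d+1$ coordinates are uncovered. Let $p_{\rm u}$ and $p_{\rm c}$ be the numbers of positive examples in $F$ from uncovered and covered coordinates. Let $\nu$ be the number of negative examples in $F$. Call the run *good* if the learner succeeds and
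$$2p_{\rm c}-\nu\le dw/2.\tag{9}$$

Choosing the blocks of $d$ uncovered coordinates shows that $\mathrm{OPT}\le rw$. Success therefore gives $p_{\rm u}+p_{\rm c}-\nu\ge dw$. Together with (9), this gives $p_{\rm u}-p_{\rm c}\ge dw/2$. So in a good run,
$$p_{\rm u}\ge dw/2\qquad\text{and}\qquad p_{\rm u}+p_{\rm c}\le2(d+1)w\le4dw.$$

Given the permuted instance and the learner's run, the original coordinate $j$ is uniform among the $d+1$ uncovered coordinates. Hence
$$\mathbb Ez_j\ge\frac d{2(d+1)}\Pr[\text{good}]\ge\frac14\Pr[\text{good}].$$
If $\Pr[\text{good}]\ge0.4$ for all $b$ and $j$, then Lemma 5.2 yields $C=\Omega(\kappa r\log s)$.

**The term $B$.** Take $w=1$ and $r=B-d$, with one point per block. A player who puts negative examples in a block takes two negative copies of its point. The domain and the sample have size at most $2kBs\le n$. Also $\mathrm{BAYES}\le\mathrm{OPT}\le B$, so the promise holds. Since $\nu\ge2p_{\rm c}$, every successful run is good. Thus $C=\Omega(\kappa B\log s)$.

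**The term $\sqrt{dT}$.** Take
$$w=\bigl\lfloor\sqrt{T/(401d)}\bigr\rfloor,\qquad r=400dw,\qquad t=s^2+s.$$
Then $(r+d)w\le T$ and $dw=\Omega(\sqrt{dT})$.

Each block consists of $w$ *cells* of $1+\kappa t$ points. Public coins split each cell, uniformly and independently, into one point for player 0 and $t$ points for each other player. A player who puts examples in a block uses all of her points in that block. No point appears twice, so $\mathrm{BAYES}=0$ and the promise holds. The domain and the sample have size at most $2kTs^3\le n$. The learner's own coins are independent of these choices.

Let $L=\frac18dw\log s$. If $C>\kappa L/100$ we are done, so assume that $C\le\kappa L/100$. It remains to show that $\Pr[\text{good}]\ge0.4$.

Fix the permuted instance and the learner's coins. Let $A$ be one of the players $1,\dots,\kappa$, or the learner's center. Let $\mathcal C$ be a set of coordinates, each with a designated covering player other than $A$. Consider the cells of the blocks $(j,x_j)$ with $j\in\mathcal C$. The *score* of a set $F'$ on $\mathcal C$ is twice the number of positive points of these cells in $F'$, minus the number of the designated players' points of these cells in $F'$. We claim that
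$$\Pr\bigl[A\text{ exchanges at most }L\text{ bits, and its output scores more than }dw/4\bigr]\le0.01.\tag{10}$$

To prove this, reveal the splitting of all cells, except for one choice in each cell under consideration. This choice is which of the $t+1$ points belonging to player 0 and the designated player is the positive one. The hidden choices are independent and uniform, and the revealed information determines the input of $A$. So $A$ has fewer than $2^{L+1}$ possible outputs after at most $L$ bits.

Fix one of these outputs, and suppose that it is positive on $a$ of the $t+1$ points of a cell. The cell contributes $3-a$ to the score with probability $a/(t+1)$, and $-a$ otherwise. Since $s^3-1=(s-1)(t+1)$,
$$\mathbb E\,s^{\text{contribution}}=s^{-a}\bigl(1+(s-1)a\bigr)\le1.$$
By independence and Markov's inequality, the score exceeds $dw/4$ with probability at most $s^{-dw/4}$. A union bound gives $2^{L+1}s^{-dw/4}=2s^{-dw/8}\le0.01$, which proves (10).

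If $\kappa=1$, apply (10) to the center and all covered coordinates. The center exchanges at most $C\le L$ bits, so (9) fails with probability at most $0.01$.

If $\kappa\ge2$, choose distinct players $A,A'\in[\kappa]$ uniformly, independently of everything else. Each of them exchanges more than $L$ bits with probability at most $0.01$. Apply (10) to $A$ and the coordinates covered by someone other than $A$. Apply it also to $A'$ and the coordinates covered only by $A$. When the learner succeeds, both players output $F$, and the sum of their scores is at least $2p_{\rm c}-\nu$.

In either case, $\Pr[\text{good}]\ge2/3-0.04>0.4$. Hence $C=\Omega(\kappa r\log s)=\Omega(\kappa\sqrt{dT}\log s)$. ∎

## 6 Suggestions for future research

**Deterministic protocols.** Stage 4 relies on random hashing. Can a deterministic protocol achieve square-root dependence on OPT for samples without contradictions?

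**The remaining logarithms.** For $m=n^{O(1)}$, is $O\bigl(k(B+\sqrt{dT}+d)\log n\bigr)$ achievable? This would match Theorem 2.3 up to a constant throughout the range of Corollary 2.4.

**Running time.** Our protocol keeps a weight for every hypothesis. Can the same communication be achieved in polynomial time, given an oracle for empirical risk minimization over $\mathcal H$?

## References

- Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y. Distributed learning, communication complexity and privacy. COLT, 2012.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- Bousquet, O. and Zhivotovskiy, N. Fast classification rates without standard margin assumptions. *Information and Inference*, 2021. arXiv:1910.12756.
- Braverman, M., Ellen, F., Oshman, R., Pitassi, T., and Vaikuntanathan, V. Tight bounds for set disjointness in the message passing model. FOCS, 2013. arXiv:1305.4696.
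- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. ICALP, 2002.
- Chattopadhyay, A. and Mukhopadhyay, S. Tribes is hard in the message passing model. STACS, 2015. arXiv:1602.06079.
- Chen, S.-T., Balcan, M.-F., and Chau, D. H. Communication efficient distributed agnostic boosting. AISTATS, 2016.
- Daumé III, H., Phillips, J. M., Saha, A., and Venkatasubramanian, S. Efficient protocols for distributed classification and optimization. ALT, 2012.
- Filmus, Y., Mehalel, I., and Moran, S. A resilient distributed boosting algorithm. ICML, 2022. arXiv:2206.04713.
- Freund, Y., Schapire, R. E., Singer, Y., and Warmuth, M. K. Using and combining predictors that specialize. STOC, 1997.
- Jain, R., Radhakrishnan, J., and Sen, P. A property of quantum relative entropy with an application to privacy in quantum communication. *JACM*, 2009.
- Kane, D. M., Livni, R., Moran, S., and Yehudayoff, A. On communication complexity of classification problems. COLT, 2019.
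- Littlestone, N. and Warmuth, M. K. The weighted majority algorithm. *Information and Computation*, 1994.
- Pătraşcu, M. Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing*, 2011.
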